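# The Optimal Exponent for Compiling Point–Line Formulas over Prime Fields, with Applications in Exact Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact model counters based on DPLL search implicitly build *decision-DNNF* representations of their inputs, so size lower bounds for decision-DNNFs are time lower bounds for these algorithms. Beame, Li, Roy and Suciu proved such bounds for the *Bollig–Wegener formula*, the monotone 2-DNF of incidences between the $n=p^2$ points and the $n$ non-vertical lines of $\mathbb F_p^2$, where $p$ is prime. They obtained $2^{\Omega(\sqrt n)}$ for the formula and $2^{\Omega(n^{1/4})}$ for its dual CNF. We show that the correct exponent in both cases is $3/4$. For every $\varepsilon>0$ and every sufficiently large prime $p$, the formula requires $d$-DNNFs, and its dual requires DNNFs, of size at least $2^{n^{3/4-\varepsilon}}$. Conversely, both have OBDDs of size $2^{O(n^{3/4})}$ under every variable order. We prove the same bounds for Gál's blocking-set CNF and its dual DNF in the projective plane over $\mathbb F_p$. The lower bounds come from a sparse but well-connected configuration of almost $p^{3/2}$ points and lines, which we build from digit expansions whose base is a unit of a totally real number field.

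## 1 Introduction

Exact model counting asks for the number of satisfying assignments of a Boolean formula, or for its probability when the variables are independent. The trace of a DPLL-based counter with caching and component decomposition is a *decision-DNNF* for its input [Huang and Darwiche, 2007]. A formula with no small decision-DNNF is therefore hard for all these algorithms, whatever heuristics they use.

[Beame et al., 2013] obtained such formulas by converting decision-DNNFs into *free binary decision diagrams* (FBDDs). Their central example is the formula of [Bollig and Wegener, 1998]. For a prime $p$ and $n=p^2$, it is
$$\Psi_n=\bigvee_{P\in L}X_LY_P ,$$
where $P$ ranges over the points of $\mathbb F_p^2$ and $L$ over its non-vertical lines. Bollig and Wegener had proved an FBDD lower bound of $2^{\Omega(\sqrt n)}$. The conversion turns this into decision-DNNF lower bounds of $2^{\Omega(\sqrt n)}$ for $\Psi_n$ and $2^{\Omega(n^{1/4})}$ for its dual. The first bound underlies that paper's results on probabilistic databases, and the second gives its separation of decision-DNNFs from AND-FBDDs.

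A close relative of $\Psi_n$ is the blocking-set function of a projective plane, for which [Gál, 1997] proved an FBDD lower bound of $2^{\Omega(\sqrt n)}$. Both are standard examples in the theory of branching programs, and [Li and McKenzie, 2023] study them in a common framework. To our knowledge, no bound with an exponent above $1/2$ has appeared for either of them.

In this paper we determine the exponent for both functions over all prime fields: it is $3/4$. The lower bound $2^{n^{3/4-o(1)}}$ holds even for $d$-DNNFs, which are exponentially more succinct than decision-DNNFs. The upper bound $2^{O(n^{3/4})}$ holds even for OBDDs with an arbitrary variable order. The exponent is not explained by the density of the formula: a random bipartite 2-DNF of the same density has, with high probability, OBDDs of size $2^{O(\sqrt n\log^2n)}$.

**Representations** Since 2013 it has been shown that the quasipolynomial cost of the conversion is unavoidable [Razgon, 2016], and that some monotone 2-CNFs require DNNFs of strongly exponential size [Bova et al., 2014]. The latter result, and its extension in terms of treewidth [Amarilli et al., 2020], are designed for formulas in which each variable occurs a bounded number of times. In $\Psi_n$ each variable occurs $\sqrt n$ times.

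Recently [Mengel and Vinall-Smeeth, 2026] proved a $d$-DNNF lower bound of $2^{\Omega(n)}$ for $\Phi_n=\bigvee_{i,j}X_iZ_{ij}Y_j$. They use the variables $Z_{ij}$ to restrict $\Phi_n$ to set intersection on a random matching, and then apply a discrepancy bound to rectangles that separate at least 49% of the matched pairs. We follow this plan, but it needs two new ingredients. First, our rectangles separate only a small constant fraction of the pairs, so we prove a bound for every positive fraction. Second, $\Psi_n$ has no variables with which to delete terms, so our matchings must be *induced* in the incidence graph.

**Finite Geometry** Large induced point–line matchings over prime fields were found only recently. [Hunter et al., 2026] obtained size $\Omega(p^{1.233})$ from tangents to parabolas. [Pohoata, 2026] obtained size $p^{3/2-\varepsilon}$, for a set of primes of positive density, by moving that construction to the trace-zero part of a totally real number field. Our construction builds on this idea.

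One induced matching is not enough here, because the formula of a matching has a linear-size OBDD. We need a large family of induced matchings that no partition of the variables into small parts can accommodate. Producing this family is the main new step of the paper.

Section 2 defines the representations and formulas, and Section 3 states the results and their applications. Section 4 gives a combinatorial criterion for hardness, and Section 5 verifies it in the plane. Section 6 proves the upper bound. Section 7 lists open problems.

## 2 Representations and Formulas

**DNNFs.** A DNNF is a circuit of AND- and OR-nodes over literals and constants in which the children of each AND-node mention disjoint sets of variables. It is a *$d$-DNNF* if no assignment satisfies two children of the same OR-node. Its size is its number of nodes.

A DNNF is *normal* if it has no constants, its AND-nodes are binary, all children of an OR-node mention the same variables, and the root mentions all variables. A satisfiable DNNF of size $S$ on $M$ variables has an equivalent normal one of size $(SM)^{O(1)}$, by constant propagation and smoothing. This transformation takes $d$-DNNFs to $d$-DNNFs [Darwiche and Marquis, 2002].

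**Decision Diagrams.** An FBDD is a binary decision diagram that tests each variable at most once on each path. It is an OBDD if all paths follow one variable order. AND-FBDDs and OR-FBDDs also allow AND-nodes and OR-nodes, respectively. A decision-DNNF is an AND-FBDD in which the children of each AND-node mention disjoint sets of variables.

Up to a constant factor in size, decision-DNNFs are $d$-DNNFs and OR-FBDDs are DNNFs. An AND-FBDD for $F$ gives an OR-FBDD of the same size for $\neg F$.

**Point–Line Formulas.** Besides $\Psi_n$, which is called $\Psi_{E_n}$ in [Beame et al., 2013], we consider
$$\Lambda_n=\bigvee_{P}\ \bigwedge_{L\ni P}X_L ,$$
where $P$ and $L$ range over the $p^2+p+1$ points and lines of the projective plane over $\mathbb F_p$.

The *dual* $F'$ of a monotone formula $F$ is obtained by exchanging $\wedge$ and $\vee$. It differs from $\neg F$ only by negating the variables, so $F'$ and $\neg F$ have the same size in each representation above. After exchanging the roles of points and lines, $\Lambda_n'$ is Gál's function, which tests whether a set of points meets every line.

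Throughout, $p$ is prime and $n=p^2$.

## 3 Main Results

We state the two bounds and then derive their applications.

**Theorem 3.1.** *For every $\varepsilon>0$ and every sufficiently large prime $p$, the following holds for $F\in\{\Psi_n,\Lambda_n\}$. Every $d$-DNNF for $F$, and every DNNF for $F'$, has at least $2^{n^{3/4-\varepsilon}}$ nodes.*

The proof occupies Sections 4 and 5. Our second result, proved in Section 6, shows that $3/4$ cannot be increased.

**Theorem 3.2.** *Under every variable order, each of $\Psi_n,\Psi_n',\Lambda_n,\Lambda_n'$ has an OBDD with $2^{O(n^{3/4})}$ nodes.*

The simulations of Section 2 now give:

**Corollary 3.3.** *Let $S$ be the minimum size of any one of the following:*

- *an OBDD, FBDD, decision-DNNF or $d$-DNNF for one of the four formulas;*
- *an AND-FBDD for $\Psi_n$ or $\Lambda_n$;*
- *an OR-FBDD or DNNF for $\Psi'_n$ or $\Lambda'_n$.*

*Then $n^{3/4-o(1)}\le\log S\le O(n^{3/4})$.*

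The remaining combinations have polynomial size, since a DNF is a DNNF and has a small OR-FBDD, and a CNF has a small AND-FBDD. In particular, the separation of decision-DNNFs from AND-FBDDs by $\Psi_n'$ improves from $2^{\Omega(n^{1/4})}$ to $2^{n^{3/4-o(1)}}$.

**DPLL-based Algorithms** The upper bound is attained by a very simple counter.

**Corollary 3.4.** *On each of the four formulas, every algorithm whose trace is a decision-DNNF for its input takes time at least $2^{n^{3/4-o(1)}}$. DPLL with any fixed variable order, formula caching, and removal of subsumed terms or clauses takes time $2^{O(n^{3/4})}$.*

*Proof.* The first claim follows from Corollary 3.3. For the second, a monotone DNF without subsumed terms is determined by the function it computes, and likewise for CNFs. So the algorithm expands each subfunction at most once per level, and Section 6 bounds the number of subfunctions. □

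**Probabilistic Databases** Consider the query $h=\exists x\exists y\,R(x)\wedge S(x,y)\wedge T(y)$. Let $R$ hold the non-vertical lines and $T$ the points of $\mathbb F_p^2$, all as uncertain tuples. Let $S$ be the incidence relation, with all its tuples certain. The lineage of $h$ is then $\Psi_n$, so its OBDD, decision-DNNF and $d$-DNNF sizes are all $2^{n^{3/4\pm o(1)}}$. This is the instance to which [Beame et al., 2013] restrict the lineage $\Phi_n$ of the complete database. Theorem 3.2 shows that this restriction cannot yield the bound $2^{\Omega(n)}$ now known for $\Phi_n$.

## 4 From DNNFs to Set Intersection

Let $\mathrm{INT}_m=\bigvee_{i=1}^mU_iW_i$. In this section we show that a function is hard if it contains $\mathrm{INT}_m$ in sufficiently many ways.

**Definition 4.1.** *An $(N,K,\beta)$-pair system for a Boolean function $F$ consists of a set $Z$ of at most $N$ of its variables, a family of two-element subsets of $Z$ called pairs, a probability distribution $\pi$ on the pairs, and a reflexive and symmetric conflict relation on the pairs, such that:*

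- **(P1)** *Any $m$ mutually non-conflicting pairs $\{U_i,W_i\}$ are disjoint, and some assignment to all other variables turns $F$ into $\mathrm{INT}_m$.*
- **(P2)** *The pairs in conflict with any given pair have total probability at most $1/K$.*
- **(P3)** *For every partition of $Z$ into parts of size at most $K$, a random pair meets two different parts with probability at least $\beta$.*

**Proposition 4.2.** *For every $\beta>0$ there is $c>0$ such that the following holds for all sufficiently large $K$. Suppose that $F$ has $M$ variables and an $(N,K,\beta)$-pair system. If $F$ has a $d$-DNNF of size $S$, or $\neg F$ has a DNNF of size $S$, then $\log(SM)\ge cK^2/N$.*

### 4.1 Two Lemmas

A set of assignments is a *product* over a partition of the variables if it is the Cartesian product of its projections to the parts. A *rectangle* is a product over a specified partition into two sides. It *cuts* a pair of variables if they lie on different sides.

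The first lemma is a many-part version of the rectangle covers of [Bova et al., 2016].

**Lemma 4.3.** *Let $\mathcal D$ be a normal DNNF of size $S$, let $Z$ be a set of at most $N$ variables, and let $K\ge2$. The set of models of $\mathcal D$ is a union of at most $S^{2N/K}$ products, each over a partition in which every part has at most $K$ variables of $Z$. If $\mathcal D$ is a $d$-DNNF, the products are disjoint.*

**Lemma 4.4.** *For every $\gamma\in(0,1]$ there is $c>0$ such that the following holds for all sufficiently large $m$. Let $R_1,\dots,R_T$ be rectangles on the variables of $\mathrm{INT}_m$, each cutting at least $\gamma m$ of the pairs $\{U_i,W_i\}$. Suppose that either*

*(a) their union is $\mathrm{INT}_m^{-1}(0)$, or*

*(b) they are disjoint and their union is $\mathrm{INT}_m^{-1}(1)$.*

*Then $T\ge2^{cm}$.*

Part (a) is the usual fooling-set argument. Part (b), for $\gamma=0.49$ and strongly balanced partitions, is Theorem 3.5 of [Mengel and Vinall-Smeeth, 2026].

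*Proof of Lemma 4.3.* A *certificate* is a tree obtained by unfolding $\mathcal D$ from the root, keeping both children of each AND-node and one child of each OR-node. By normality, the leaves below a node $g$ of a certificate contain each variable mentioned by $g$ exactly once. In particular no node of $\mathcal D$ occurs twice, and the leaves of the whole tree spell out a model. Every model has a certificate, and in a $d$-DNNF it has exactly one.

We assign *loads* and *marks* to the nodes of a certificate, bottom-up. A leaf has load 1 if its variable is in $Z$, and load 0 otherwise. The load of an inner node is the sum of the loads of its unmarked children. A node is marked if its load is at least $K/2$ or if it is the root.

All loads are at most $K$. Each variable of $Z$ contributes to the load of exactly one marked node, so at most $2N/K$ nodes besides the root are marked. Hence at most $S^{2N/K}$ different sets of marked nodes occur.

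Fix such a set $G$, and let $R_G$ be the set of models that have a certificate with marked set $G$. These sets cover all models, and they are disjoint in a $d$-DNNF. It remains to show that $R_G$ is a product of the required kind.

For two nodes $g,g'$ of a certificate, $g'$ is below $g$ exactly when $g'$ is reachable from $g$ in $\mathcal D$. Indeed, reachability implies that they share a variable, so they are comparable in the tree, and acyclicity fixes their order. Thus $G$ alone determines which marked nodes come next below each $g\in G$.

Call the portion of the certificate from $g$ down to these next marked nodes the *piece* of $g$. It assigns the variables mentioned by $g$ and by none of the next marked nodes. These variable sets depend only on $G$ and form a partition. Each contains at most $K$ variables of $Z$, since that number is the load of $g$.

Now take, for each $g\in G$, its piece from an arbitrary certificate with marked set $G$. The pieces fit together into a certificate. Once the lower boundary of a piece is marked, the loads within it depend only on that piece. By bottom-up induction, the new certificate again has marked set $G$. So $R_G$ is a product over the partition above. □

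*Proof of Lemma 4.4.* (a) Consider the $2^m$ assignments with exactly one true variable in each pair. Two of them in the same rectangle must agree on every pair that it cuts, since otherwise exchanging their halves produces a model of $\mathrm{INT}_m$. So each rectangle contains at most $2^{(1-\gamma)m}$ of them, and $T\ge2^{\gamma m}$.

(b) Let $\nu$ be the distribution on $\{0,1\}^2$ that picks one coordinate uniformly, gives it a uniform bit, and sets the other coordinate to 0. Let $\Delta$ be the signed measure $\Delta(u,w)=(-1)^{u+w}$. For $H\subseteq[m]$, let $\Delta_H$ be the product measure with factor $\Delta$ on the pairs indexed by $H$ and factor $\nu$ on the others.

If $H\neq\emptyset$, then $\Delta_H$ has total mass 0 and gives mass $(-1)^{|H|}$ to $\mathrm{INT}_m^{-1}(0)$. Since the rectangles partition $\mathrm{INT}_m^{-1}(1)$,
$$\sum_{t=1}^T|\Delta_H(R_t)|\ge1. \tag{1}$$

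CLAIM: Let $C\subseteq[m]$ index the pairs cut by a rectangle $R$. For every $J'\subseteq[m]\setminus C$ and every $j\geq 0$,
$$\sum_{J\subseteq C,\ |J|=j}|\Delta_{J\cup J'}(R)|\le8^j\,4^{|J'|}.$$

The factors outside $C$ have total absolute mass $4^{|J'|}$. So it suffices to fix all variables outside $C$ and prove the bound $8^j$. Both $\nu$ and $\Delta$ are symmetric, so we may rename variables within pairs. The indicator of the remaining rectangle then has the form $a(u)b(w)$, with $a,b:\{0,1\}^C\to\{0,1\}$.

For $J\subseteq Q\subseteq C$, put
$$\hat a_Q(J)=\mathbb E\big[a(u)(-1)^{\sum_{i\in J}u_i}\big],$$
where $u$ is uniform among the vectors supported in $Q$. Define $\hat b_Q(J)$ likewise. Let $(I,I')$ be a uniformly random ordered partition of $C\setminus J$. By the definition of $\nu$, the measure of the remaining rectangle is
$$4^j\,\mathbb E\big[\hat a_{J\cup I}(J)\,\hat b_{J\cup I'}(J)\big].$$
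The set $J\cup I$ is distributed as a uniform $Q\subseteq C$ conditioned on $J\subseteq Q$, an event of probability $2^{-j}$. Parseval's identity therefore gives
$$\sum_{|J|=j}\mathbb E\big[\hat a_{J\cup I}(J)^2\big]=2^j\,\mathbb E_Q\sum_{J\subseteq Q,\ |J|=j}\hat a_Q(J)^2\le2^j .$$
The same holds for $b$. The claim follows from $|xy|\le(x^2+y^2)/2$.

Now put $k=\lfloor m/(16e)^{2/\gamma}\rfloor$ and $\rho=m/k$. Call a $k$-element set $H\subseteq[m]$ *good* if every $R_t$ cuts at least $\gamma k/2$ of its pairs. By Hoeffding's inequality for sampling without replacement, a uniform $H$ fails to be good with probability at most $Te^{-\gamma^2k/2}$. If this exceeds $1/2$, we are done.

Otherwise, sum (1) over the good sets. For each rectangle, group these sets by their uncut part $J'$, which has size at most $k'=(1-\gamma/2)k$. The claim gives
$$\frac12\binom mk\le T\,8^k\sum_{i\le k'}\binom mi .$$
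Here $\binom mk\ge\rho^k$, and the last sum is at most $\rho^{k'}(1+1/\rho)^m\le\rho^{k'}e^k$. Hence
$$T\ge\tfrac12\big(\rho^{\gamma/2}/(8e)\big)^k\ge2^{k-1}.\qquad\square$$

### 4.2 Proof of Proposition 4.2

Make the circuit normal and apply Lemma 4.3. We obtain $T$ products, where
$$\log T=O\big((N/K)\log(SM)\big).$$
For each product, assign its parts independently and uniformly to two sides. By (P3), some assignment makes it a rectangle that cuts pairs of total probability at least $\beta/2$. Fix these rectangles.

Let $m=\lfloor\beta K/4\rfloor$. Draw $m$ pairs in sequence, each from $\pi$ conditioned on having no conflict with the earlier ones. By (P2), the excluded pairs always have total probability at most $\beta/4$. Thus, whatever the earlier draws were, a given rectangle cuts the next pair with probability at least $\beta/4$. By comparison with a binomial distribution, it cuts fewer than $\beta m/8$ of the drawn pairs with probability at most $e^{-\beta^2m/32}$.

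So either $T\ge e^{\beta^2m/32}$, or there is an outcome in which every rectangle cuts at least $\beta m/8$ of the drawn pairs. In the second case, apply the assignment given by (P1). Rectangles restrict to rectangles, possibly empty, and disjointness is preserved. Lemma 4.4 with $\gamma=\beta/8$ gives $T\ge2^{\Omega(m)}$.

In both cases $\log T=\Omega(K)$, with a constant depending only on $\beta$. This proves the proposition. □

## 5 A Pair System in the Plane

In this section we prove the following statement.

**Proposition 5.1.** *Fix an integer $\ell\ge5$ and put $q=p^{1/(2\ell+1)}$. For every sufficiently large prime $p$, both $\Psi_n$ and $\Lambda_n$ have an $(N,K,\beta)$-pair system with*
$$N=O(q^{3\ell+2}),\qquad K=q^{3\ell-6},\qquad\beta=\frac1{8\ell}.$$

Implied constants in this section depend only on $\ell$.

*Proof of Theorem 3.1.* Both formulas have $O(n)$ variables. Propositions 4.2 and 5.1 give
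$$\log S=\Omega(q^{3\ell-14})=\Omega\big(n^{(3\ell-14)/(4\ell+2)}\big).$$
For large enough $\ell$, this exponent is greater than $3/4-\varepsilon$. □

### 5.1 Main Ideas

Take points $(x,y)$ with small coordinates in a totally real number ring, such that $y-x^2$ has trace zero. As in [Pohoata, 2026], the line of slope $2x$ through $(x,y)$ contains no other such point, because a nonzero square has positive trace. Perturbing the slope slightly gives a line with a few such points. This produces a sparse incidence structure, as (P1) and (P2) require. However, its lines join only nearby points, so a partition into boxes violates (P3).

To obtain long steps, we take the trace relative to a real quadratic subring, and write $x$ in base $\theta$, where $\theta$ is a large *unit* of that subring. Changing a high digit moves a point a long way. But division by $\theta^j$ preserves both the ring and the condition of having trace zero, so the corresponding line still has few points. We can then resample all digits in a constant number of steps, which gives (P3).

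For $\Lambda_n$ we must also remove the terms of all unwanted points. To do so we put all values of $x$ on one sphere, by the pigeonhole argument of [Behrend, 1946]. Our points then lie in a Cartesian product with a tangent at every point, and its complement is covered by horizontal and vertical lines.

### 5.2 The Ring

Let $d=2^{t+1}$ be the least power of two with $d\ge14\ell^2$. Split the first $2t+2$ primes into pairs $(2,3),(5,7),\dots$. In each pair, one of the two primes or their product is a square modulo $p$. Choose one such number from each pair, obtaining $a_0\in\{2,3,6\}$ and $a_1,\dots,a_t$. Their product $A$ is $O(1)$. Let
$$\mathcal O=\mathbb Z[\sqrt{a_0},\dots,\sqrt{a_t}],\qquad\mathcal O_0=\mathbb Z[\sqrt{a_0}].$$

The $a_i$ are squarefree, pairwise coprime and greater than 1. So the $d$ products of subsets of the $\sqrt{a_i}$ form a $\mathbb Z$-basis of $\mathcal O$, and changing the signs of the roots gives $d$ automorphisms $\sigma$. Choosing square roots of the $a_i$ modulo $p$ gives a ring homomorphism $\varphi:\mathcal O\to\mathbb F_p$.

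Let $\omega_0,\dots,\omega_{d/2-1}$ be the basis elements that do not involve $\sqrt{a_0}$. They form a basis of $\mathcal O$ over $\mathcal O_0$. Let $\tau(\xi)\in\mathcal O_0$ be the coefficient of $1$ when $\xi$ is written in this basis. The map $\tau$ is $\mathcal O_0$-linear, and $\tau(\omega_i\omega_j)=0$ for $i\ne j$. If $\tau(\xi)=0$, then $\sum_\sigma\sigma(\xi)=0$.

Let $|\xi|_+$ be the maximum of $|\sigma(\xi)|$ over the automorphisms that fix $\sqrt{a_0}$, and $|\xi|_-$ the maximum over the others. Put $\|\xi\|=\max(|\xi|_+,|\xi|_-)$. All three are subadditive and submultiplicative.

For $\xi\ne0$, the norm $\prod_\sigma\sigma(\xi)$ is a nonzero integer, and it is divisible by $p$ if $\varphi(\xi)=0$. Therefore, for $\xi\ne0$,
$$|\xi|_+|\xi|_-\ge1,\qquad\text{and}\qquad|\xi|_+|\xi|_-\ge p^{2/d}\ \text{ if }\varphi(\xi)=0. \tag{2}$$

The ring $\mathcal O_0$ contains one of $3+2\sqrt2$, $2+\sqrt3$, $5+2\sqrt6$. Each of these is a unit whose conjugate is its inverse. Let $\theta$ be the largest power of this unit with $\theta^{2\ell+1}\le p^{2/d}$. Then $|\theta^j\xi|_\pm=\theta^{\pm j}|\xi|_\pm$. Put
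$$B=\sqrt\theta/3,\qquad r=\lfloor B/(d\sqrt A)\rfloor .$$
Both $B$ and $r$ are $\Theta(q^{1/d})$. We assume $p$ is large enough that $B\ge4$ and $r\geq 2$.

### 5.3 The Points

We reserve $\omega_0,\dots,\omega_{\ell-1}$ for special use. The elements $\omega_i$ and $\sqrt{a_0}\,\omega_i$ with $i\ge\ell$ number $d'=d-2\ell$. Let $D(k)$ be the set of their $k^{d'}$ linear combinations with coefficients in $\{0,\dots,k-1\}$. Every basis element $\omega$ has $\|\omega\|\le\sqrt A$, so for $j<\ell$,
$$\|w\pm\omega_j\|\le B\ \text{ for } w\in D(r),\qquad\|2\omega_jz\|\le B^2\ \text{ for } z\in D(r^2). \tag{3}$$

For $w=(w_0,\dots,w_{\ell-1})\in D(r)^\ell$, consider
$$\tau\Big(\big(\textstyle\sum_j\theta^jw_j\big)^2\Big)=\sum_{h=0}^{2\ell-2}\theta^h\sum_{i+j=h}\tau(w_iw_j).$$
Each inner sum is an element of $\mathcal O_0$ whose two integer coordinates are $O(r^2)$. So the expression takes $O(r^{8\ell})$ values. Let $\mathcal W\subseteq D(r)^\ell$ be a largest set on which it is constant. Then $|\mathcal W|=\Omega(r^{d'\ell-8\ell})$.

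The set of *states* is
$$\mathcal V=\{-1,1\}^\ell\times\mathcal W\times D(r^2)^\ell .$$
Since $d'=d-2\ell$ and $d\ge14\ell^2$, we have
$$\Omega(q^{3\ell-1})\le|\mathcal V|\le O(q^{3\ell}). \tag{4}$$
For a state $v=(s,w,z)$, define
$$x(v)=\sum_{j=0}^{\ell-1}\theta^j(w_j+s_j\omega_j),\qquad y(v)=x(v)^2+\sum_{j=0}^{\ell-1}\theta^{2j}\,2\omega_jz_j,$$
and let $P(v)=(\varphi(x(v)),\varphi(y(v)))$.

Let $\mathcal X$ and $\mathcal Y$ be the sets of all values $x(v)$ and $y(v)$. We call $\varphi(\mathcal X)\times\varphi(\mathcal Y)\subseteq\mathbb F_p^2$ the *grid*. It contains every $P(v)$ and may contain other points.

The digits $w_j,z_j$ involve no reserved basis element. So $\tau(x(v)^2)$ does not depend on $s$, and $\tau(\omega_jz_j)=0$. By the choice of $\mathcal W$, there is a single $\kappa\in\mathcal O_0$ with
$$\tau(x^2)=\tau(y)=\kappa\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y. \tag{5}$$
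Summing geometric series and using (3), we also get, for all such $x$ and $y$,
$$|x|_+\le2B\theta^{\ell-1},\quad|x|_-\le2B,\quad|y|_+\le6B^2\theta^{2\ell-2},\quad|y|_-\le6B^2. \tag{6}$$

**Lemma 5.2.** *The map $\varphi$ is injective on $\mathcal X$ and on $\mathcal Y$, and the map $v\mapsto P(v)$ is injective.*

*Proof.* Let $\xi$ be a difference of two elements of $\mathcal X$, or of two elements of $\mathcal Y$. By (6) and $\theta=9B^2$,
$$|\xi|_+|\xi|_-\le144B^4\theta^{2\ell-2}<\theta^{2\ell+1}\le p^{2/d}.$$
The first statement follows from (2).

For the second, we show that digit expansions are unique. Let $\zeta\in\{\theta,\theta^2\}$, and suppose $\sum_j\zeta^jc_j=0$, where $c_j\in\mathcal O$, $\|c_j\|\le C$ and $2C^2<\zeta$. If $c_i$ is the first nonzero coefficient, then $c_i=-\sum_{j>i}\zeta^{j-i}c_j$. So $|c_i|_-\le2C/\zeta$ while $|c_i|_+\le C$, contradicting (2). Hence all $c_j$ are zero.

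Taking $\zeta=\theta$ and $C=2B$ shows that $x(v)$ determines $s$ and $w$. Taking $\zeta=\theta^2$ and $C=2B^2$ shows that $y(v)-x(v)^2$ determines $z$. □

### 5.4 The Lines

Let $P=(\varphi(x),\varphi(y))$ be a grid point, with $x\in\mathcal X$ and $y\in\mathcal Y$. A line through $P$ is *admissible at $P$* if its slope is
$$\varphi(2x+\theta^j\mu)\qquad\text{for some }0\le j<\ell\text{ and }\mu\in\mathcal O\text{ with }\|\mu\|\le B^2 .$$
The line with $\mu=0$ is the *tangent* $T_P$. Two grid points are *linked* if one lies on a line admissible at the other. In particular, every grid point is linked to itself.

**Lemma 5.3.** *For every grid point $P$:*

*(i) the tangent $T_P$ contains no other grid point;*

*(ii) there are $O(q^2)$ lines admissible at $P$;*

*(iii) there are $O(q^4)$ grid points linked to $P$.*

*Proof.* Let $\mathcal B=\{\eta\in\mathcal O:\sum_\sigma\sigma(\eta)^2\le dB^4\}$. The sum $\sum_\sigma\sigma(\eta)^2$ is at least $d$ times the sum of the squared integer coordinates of $\eta$. Hence $|\mathcal B|=O(B^{2d})=O(q^2)$. Every $\mu$ with $\|\mu\|\le B^2$ belongs to $\mathcal B$, which proves (ii).

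Put $\lambda=2x+\theta^j\mu$. Suppose that the admissible line through $P$ with slope $\varphi(\lambda)$ contains the grid point $P'=(\varphi(x'),\varphi(y'))$. Then $\varphi$ vanishes on
$$\xi=y'-y-\lambda(x'-x).$$
By (6) and $B\ge4$, we have $|\lambda|_+\le2B^2\theta^{\ell-1}$ and $|\lambda|_-\le2B^2$. It follows that
$$|\xi|_+\le11B^3\theta^{2\ell-2},\qquad|\xi|_-\le11B^3 .$$
Since $121B^6<\theta^3$, the product of these bounds is less than $p^{2/d}$. So $\xi=0$ by (2).

By (5), both $\tau(\lambda(x'-x))=\tau(y'-y)$ and $\tau(x'^2-x^2)$ are zero. Subtracting,
$$\tau\big((x'-x)(x'-x-\theta^j\mu)\big)=0 .$$
Because $\theta$ is a unit, $x'-x=\theta^j\eta$ for some $\eta\in\mathcal O$. Because $\tau$ is $\mathcal O_0$-linear, we may cancel $\theta^{2j}$ and obtain $\tau(\eta^2-\eta\mu)=0$. Thus $\sum_\sigma\sigma(\eta)^2=\sum_\sigma\sigma(\eta)\sigma(\mu)$. All conjugates are real, so Cauchy–Schwarz gives
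$$\sum_\sigma\sigma(\eta)^2\le\sum_\sigma\sigma(\mu)^2 .$$

If $\mu=0$, then $\eta=0$ and $P'=P$, which proves (i). In general $\eta\in\mathcal B$. Given $(j,\mu,\eta)$, each of $P,P'$ determines the other through the equations
$$x'=x+\theta^j\eta,\qquad y'=y+(2x+\theta^j\mu)\,\theta^j\eta .$$
There are $O(q^4)$ such triples, which proves (iii). □

### 5.5 A Short Random Walk

Choose $v_0\in\mathcal V$ uniformly. For $j=0,\dots,\ell-1$, perform two steps on the current state $(s,w,z)$.

**Type 1:** Replace $w$ by a uniform element of $\mathcal W$ that agrees with $w$ outside position $j$.

**Type 2:** Negate $s_j$, and replace $z_j$ by a uniform element of $D(r^2)$.

This gives a walk $v_0,\dots,v_{2\ell}$. Each step preserves the uniform distribution on $\mathcal V$. A step of Type 2 always changes the state.

**Lemma 5.4.** *If a step takes $v$ to $v'\ne v$, then the line through $P(v)$ and $P(v')$ is admissible at both points.*

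*Proof.* The two points are distinct by Lemma 5.2. Write $x,y,x',y'$ for $x(v),y(v),x(v'),y(v')$. We check that $y'-y=(2x+\theta^j\mu)(x'-x)$ for some $\mu$ with $\|\mu\|\le B^2$.

In a step of Type 1, $x'-x=\theta^j(w'_j-w_j)$ and $y'-y=x'^2-x^2$. So we take $\mu=w_j'-w_j$.

In a step of Type 2, $x'-x=-2s_j\theta^j\omega_j$ and $y'-y=x'^2-x^2+2\theta^{2j}\omega_j(z'_j-z_j)$. So we take $\mu=-s_j(2\omega_j+z_j'-z_j)$.

In both cases $\|\mu\|\le d\sqrt A\,r^2\le B^2$, so the line is admissible at $P(v)$. The reverse of a step is a possible step of the same type, so the line is also admissible at $P(v')$. □

**Lemma 5.5.** *For all sufficiently large $p$ and every partition of $\mathcal V$ into classes of size at most $q^{3\ell-6}$, the states $v_0$ and $v_{2\ell}$ lie in different classes with probability at least $1/2$.*

*Proof.* Call a step of Type 1 *narrow* if it has fewer than
$$g=\frac{|\mathcal W|}{4\ell\,r^{d'(\ell-1)}}=\Omega(r^{d'-8\ell})$$
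possible outcomes. Agreement outside position $j$ divides $\mathcal W$ into at most $r^{d'(\ell-1)}$ groups. Those of size less than $g$ together hold at most a $1/(4\ell)$ fraction of $\mathcal W$. Since the current state is always uniform, the walk has a narrow step with probability at most $1/4$.

Each coordinate $s_j,w_j,z_j$ can change in only one step, so $v_0$ and $v_{2\ell}$ determine the whole walk. Given $v_0$, any particular walk without narrow steps has probability at most
$$(g\,r^{2d'})^{-\ell}=O(r^{-3d\ell+14\ell^2})=O(q^{1-3\ell}).$$
So the walk ends in the class of $v_0$ with probability at most $1/4+q^{3\ell-6}\cdot O(q^{1-3\ell})$. This is at most $1/2$ for large $p$. □

### 5.6 Proof of Proposition 5.1

Associate a variable $U_v$ with each state $v$:
$$U_v=Y_{P(v)}\ \text{ for }\Psi_n,\qquad U_v=X_{T_{P(v)}}\ \text{ for }\Lambda_n .$$
These variables are distinct, by Lemmas 5.2 and 5.3(i).

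The pairs are the sets $\{U_v,X_L\}$, where $L$ is the line through $P(v)$ and $P(v')$ for a possible step between $v$ and some $v'\ne v$. Such a line contains two grid points, so it is not a tangent. Thus the two variables of a pair are distinct, and the pair determines $v$ and $L$. Let $Z$ be the set of variables occurring in pairs. It contains every $U_v$, and $|Z|=O(q^{3\ell+2})$ by (4) and Lemmas 5.3(ii) and 5.4.

Two pairs $\{U_v,X_L\}$ and $\{U_{v'},X_{L'}\}$ conflict if $P(v)$ and $P(v')$ are linked.

To define $\pi$, run the walk, choose one of its $2\ell$ steps uniformly, and choose one of the two ends $v$ of that step uniformly. Condition on the chosen step changing the state, an event of probability at least $1/2$. Output $\{U_v,X_L\}$, where $L$ is the line of the step.

**(P1).** Consider mutually non-conflicting pairs with points $P_1,\dots,P_m$ and lines $L_1,\dots,L_m$. Each $L_i$ is admissible at $P_i$, so $P_i\in L_j$ if and only if $i=j$. In particular the pairs are disjoint.

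For $\Psi_n$, set all other variables to 0. Admissible lines are non-vertical, and what remains is $\bigvee_iX_{L_i}Y_{P_i}$.

For $\Lambda_n$, view $\mathbb F_p^2$ as the affine part of the projective plane. Set to 0 the variables of:

- the line at infinity;
- all vertical and horizontal lines that miss the grid;
- the tangents at all grid points other than $P_1,\dots,P_m$.

The grid is a Cartesian product, so the first two kinds of lines cover exactly the points outside it. By Lemma 5.3(i), the three kinds together cover every point except $P_1,\dots,P_m$. Thus only the terms of these $m$ points survive. Set all remaining variables outside the pairs to 1. The only unassigned lines through $P_i$ are $T_{P_i}$ and $L_i$, so we obtain $\bigvee_iX_{T_{P_i}}X_{L_i}$.

**(P2).** Before the conditioning, the chosen end $v$ is uniform in $\mathcal V$. So under $\pi$ each state has probability at most $2/|\mathcal V|$. By Lemmas 5.2 and 5.3(iii) and by (4), the pairs in conflict with a given pair have total probability
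$$O(q^4/|\mathcal V|)=O(q^{5-3\ell}).$$
For large $p$ this is at most $1/K$.

**(P3).** A partition of $Z$ into parts of size at most $K$ induces such a partition of $\mathcal V$, through $v\mapsto U_v$. By Lemma 5.5, with probability at least $1/2$ the walk has a step $v\to v'$ with $U_v$ and $U_{v'}$ in different parts. If $L$ is the line of that step, then $X_L$ is separated from at least one of $U_v,U_{v'}$. We choose this step and this end with probability at least $1/(4\ell)$.

So the experiment produces a separated pair with probability at least $1/(8\ell)$. Conditioning on a change of state can only increase this probability. □

## 6 The Upper Bound

We now prove Theorem 3.2. For a set $S$ of points of the projective plane, let $\Gamma(S)$ be the set of lines that meet $S$. The following count uses the fingerprint method of [Kleitman and Winston, 1982].

**Lemma 6.1.** *There are $2^{O(p^{3/2})}$ distinct sets $\Gamma(S)$.*

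*Proof.* For a nonempty set $\mathcal L$ of lines, let $\deg(P)$ be the number of its lines through $P$. The average degree is
$$\delta=\frac{(p+1)|\mathcal L|}{p^2+p+1}\ge\frac{|\mathcal L|}{p+1}.$$
Any two lines meet exactly once, so $\sum_P\deg(P)^2=|\mathcal L|^2+p|\mathcal L|$. It follows that $\sum_P(\deg(P)-\delta)^2\le p|\mathcal L|$. Call $P$ *poor* for $\mathcal L$ if $\deg(P)<\delta/2$, and put $b=2(p+1)^{3/2}$. The number of poor points is at most $4p|\mathcal L|/\delta^2\le b^2/|\mathcal L|$.

Given $S$, grow a subset $S_0\subseteq S$ from the empty set, and let $\mathcal L$ always be the set of lines that miss $S_0$. While $|\mathcal L|>b$ and $S$ contains a point that is not poor for $\mathcal L$, add such a point to $S_0$. Each addition removes at least a $1/(2p+2)$ fraction of $\mathcal L$. So the process stops with $|S_0|=O(p\log p)$.

If it stops with $|\mathcal L|\le b$, then the complement of $\Gamma(S)$ is one of at most $2^b$ subsets of $\mathcal L$. Otherwise $S$ consists of poor points, of which there are at most $b$. In either case $S_0$ leaves at most $2^b$ possibilities for $\Gamma(S)$. The total is $2^{b+O(p\log^2p)}$. □

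*Proof of Theorem 3.2.* By duality of the plane, there are also only $2^{O(p^{3/2})}$ point sets that are unions of lines. Fix a prefix of the variable order and consider the assignments to it.

For $\Psi_n$, either some term is already true, or the resulting subfunction is determined by two sets: the lines that meet a true point, and the points that lie on a true line. For $\Lambda_n$, the subfunction is determined by the set of points that lie on a false line.

So each prefix gives $2^{O(p^{3/2})}=2^{O(n^{3/4})}$ subfunctions. An OBDD needs only one node for each prefix and subfunction. The duals have OBDDs of the same size. □

For comparison, a standard first-moment argument shows that typical formulas of the same density are much easier.

**Proposition 6.2.** *Let $E$ contain each element of $[n]\times[n]$ independently with probability $n^{-1/2}$. With probability $1-o(1)$, the formula $\bigvee_{(i,j)\in E}X_iY_j$ has OBDDs of size $2^{O(\sqrt n\log^2n)}$ under every variable order.*

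*Proof.* Put $k=\lceil3\sqrt n\ln n\rceil+1$. The expected number of induced matchings of size $k$ in the bipartite graph $E$ is at most $n^{2k}e^{-k(k-1)/\sqrt n}=o(1)$. Suppose there is none.

If a set $S$ on one side is inclusion-minimal among the sets with its neighborhood, then each of its vertices has a private neighbor. These edges form an induced matching, so $|S|<k$. Each side therefore has at most $(n+1)^k$ distinct neighborhoods. We count subfunctions as we did for $\Psi_n$. □

## 7 Conclusions and Open Problems

We have shown that, over prime fields, the Bollig–Wegener formula, Gál's formula and their duals have size $2^{n^{3/4\pm o(1)}}$ as OBDDs, FBDDs, decision-DNNFs and $d$-DNNFs. The exponents $1/2$ and $1/4$ that [Beame et al., 2013] obtained for $\Psi_n$ and $\Psi'_n$ can thus be raised to any constant below $3/4$, and to none above it.

Several questions remain. Can the $o(1)$ be removed? This would require, at least up to logarithmic factors, induced point–line matchings of size $p^{3/2}$ over $\mathbb F_p$. What is the FBDD size of these formulas in planes of order $2^k$? Our upper bound holds in every projective plane, but our lower bound uses the positivity of squares and needs large characteristic. Finally, does the lower bound extend to deterministic decomposable circuits that allow negation at internal nodes?
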